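# Saturation of radial kernel density estimators on manifolds with Ricci curvature bounded below

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G07; secondary 53C21, 62G20

*Keywords:* Exponential map; Cut locus; Ricci curvature; Higher-order kernel; Minimax convergence rate; Relative efficiency

**Abstract.** Density estimation over Hölder balls of order $s$ is studied on complete $m$-dimensional manifolds whose Ricci curvature and unit-ball volumes are bounded below. The risk is the $L_q$ norm of the root mean squared error over the worst unit ball. We consider estimators built from one deterministic radial kernel that vanishes beyond distance one. The kernel may have any sign and order, any normalization at the evaluation point, and a volume density correction. For $m\ge3$ we construct a smooth manifold of this kind on which, for sufficiently large Hölder balls, the best such estimator has risk of exact order $n^{-s'/(2s'+m)}$, where $s'=\min(s,2+2/q)$. The minimax rate there is $n^{-s/(2s+m)}$. A fourth-order kernel attains the former rate uniformly over the class of manifolds, with the loss of an arbitrarily small power of $n$ when $s\ge2+2/q$ and $q<\infty$.

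## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on a complete $m$-dimensional Riemannian manifold $M$. Kim and Park [16] estimate $f(p)$ by applying a radial kernel to the tangent vectors $\exp_p^{-1}X_i$. Their construction needs no bound on the injectivity radius, because the cut locus is a null set. Their only curvature hypothesis is a lower Ricci bound. Under a moment condition, they obtain the mean integrated squared error $n^{-2s/(2s+m)}$ for every Hölder order $s$, with leading constants that do not involve curvature.

That moment condition involves the manifold as well as the kernel. We ask how much smoothness a radial kernel can use when only a lower Ricci bound and a lower volume bound are available. Earlier work on optimal rates follows two lines.

- The series estimator of Hendriks [13] and the spectral kernels of Cleanthous et al. [11] can use any amount of smoothness. The latter need only volume and heat kernel bounds. They are built from the Laplacian and in general are not functions of distance.
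- Kernels that depend on distance, possibly corrected by the volume density, are studied in [17,2,1,10]. The bandwidth is then small compared with the injectivity radius or the reach. Closest to our question, Berenfeld and Hoffmann [2] obtain an upper bound governed by the smaller of the regularities of the density and of the manifold.

We show that under the two lower bounds, in dimension at least three, the limit is $2+2/q$ derivatives for $L_q$ loss. For integrated squared error it is three. To our knowledge, no lower bound of this kind has appeared before.

Write $V(p,r)$ for the volume of the ball $B(p,r)$. For $m\ge2$ and $v>0$, let $\mathcal M(m,v)$ consist of the smooth, complete, connected $m$-manifolds without boundary such that
$$\mathrm{Ric}\ge-(m-1),\qquad V(p,1)\ge v\quad\text{for all }p.$$
For $s>0$, let $\beta$ be the largest integer smaller than $s$. The class $\Sigma(s,L)$ consists of the densities $f\in C^\beta(M)$ with $|\nabla^jf|\le L$ for $0\le j\le\beta$, such that $\nabla^\beta f$ changes by at most $Ll^{s-\beta}$ along every geodesic segment of length $l$. Tensors are compared by parallel transport. For $1\le q\le\infty$ put
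$$R_q(\hat f,M)=\sup_{f\in\Sigma(s,L)}\ \sup_{o\in M}\ \Big\|\big(E_f|\hat f-f|^2\big)^{1/2}\Big\|_{L_q(B(o,1))}.$$
Thus $R_2^2$ is the largest mean integrated squared error over a unit ball. We also set
$$\varphi_n(s)=n^{-s/(2s+m)},\qquad s_q=2+\frac2q .$$
Let $\theta_p(x)$ be the Jacobian of $\exp_p$ at $\exp_p^{-1}x$, defined off the cut locus of $p$.

**Definition 1.** A *radial estimator* has the form
$$\hat f(p)=\frac1n\sum_{i=1}^nk(p,X_i),\qquad k(p,x)=a(p)\,T(d(p,x))\,\theta_p(x)^{-\alpha},\tag{1}$$
where $\alpha\in\mathbb R$, the functions $a$ and $T$ are real and Borel measurable, and $T=0$ on $(1,\infty)$. The triple $(a,T,\alpha)$ may depend on $M,n,s,L,q$, but not on the sample.

The bandwidth is absorbed in $T$, which need not be a dilate of a fixed function. The choice $\alpha=0$ gives the estimator of [16]. The choice $\alpha=1$ gives that of Pelletier [17], extended along minimizing geodesics and renormalized at will. Kernels with small tails are covered by Remark 3.

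Section 2 gives uniform bounds on the bias and variance of one radial estimator. Section 3 contains the rates, including the main lower bound (Theorem 3), and the resulting relative efficiency. The geometric estimate used for the upper bound is proved in Appendix A, and the theorems are proved in Appendix B.

## 2. Uniform asymptotic behavior

Throughout, $M\in\mathcal M(m,v)$. Positive constants $c,C$ may depend on $m,v,s,L,q$ and on auxiliary exponents, but not on $M$, $n$, the bandwidth or the point.

For $w\in T_pM$, put $\Theta_p(w)=\theta_p(\exp_pw)$ if $w$ lies strictly before the tangent cut locus, and $\Theta_p(w)=0$ otherwise. Then
$$\int_MF\,dV=\int_{T_pM}F(\exp_pw)\Theta_p(w)\,dw.$$
By Bishop's comparison theorem,
$$\Theta_p^*(w)=\Theta_p(w)\big(|w|/\sinh|w|\big)^{m-1}$$
starts at one and is nonincreasing along rays. In particular $cr^m\le V(p,r)\le Cr^m$ for $r\le10$.

Let $b_m$ be the volume of the Euclidean unit ball, and let $\mathrm{Av}$ denote the Lebesgue average over $\{w\in T_pM:|w|<h\}$. The *volume deficit* is
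$$\delta(p,h)=1-\frac{V(p,h)}{b_mh^m}=\mathrm{Av}(1-\Theta_p).$$
For $|w|<h\le1$ we have $0\le\Theta_p(w)\le1+Ch^2$. Hence
$$\delta(p,h)\ge-Ch^2,\qquad \mathrm{Av}|1-\Theta_p|^j\le\delta(p,h)+Ch^2\quad(j=1,2).\tag{2}$$

We use the kernel
$$T_4(t)=\{m+2-(m+4)t^2\}\,1_{[0,1]}(t).$$
The mean of $T_4(|w|)$ over the unit ball of $\mathbb R^m$ is $4/(m+2)$, and its moments of orders one to three vanish. Define
$$\hat f_h(p)=\frac1{nh^mC_h(p)}\sum_{i=1}^nT_4\Big(\frac{d(p,X_i)}h\Big),\qquad C_h(p)=\frac1{h^m}\int_MT_4\Big(\frac{d(p,x)}h\Big)dV(x).\tag{3}$$
Since $T_4$ changes sign, we first check that (3) is well defined.

**Lemma 1.** *There is $h_0=h_0(m,v)\in(0,1]$ such that $C_h(p)\ge c$ for all $p\in M$ and $h\le h_0$.*

**Proof.** Both $T_4(|w|/h)$ and $\Theta_p^*(w)$ are nonincreasing along rays in $\{|w|<h\}$. Apply Chebyshev's integral inequality on each ray and use $|\Theta_p-\Theta_p^*|\le Ch^2$. This gives
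$$C_h(p)\ge\frac4{m+2}\,\frac{V(p,h)}{h^m}-Ch^2.\qquad\square$$

The deficit need not tend to zero uniformly in $p$, but it is small on average.

**Lemma 2.** *For $0<\varepsilon<1$, $0<h\le1$ and $o\in M$,*
$$\int_{B(o,1)}|\delta(p,h)|\,dV(p)\le C(m,v,\varepsilon)\,h^{2-\varepsilon}.$$

The mean deficit was studied by Kapovitch, Lytchak and Petrunin [15]. Bruè, Mondino and Semola [5] proved the uniform bound $Ch$, which would give Theorem 2 up to smoothness $2+1/q$. Volume deficits also occur in recent work on scalar curvature integrals [19]. Lemma 2 is only a tool here, and we claim no priority for it. Its proof follows [5] in using harmonic coordinates and iterating on the balls where they degenerate. It also uses reversal of geodesics, a symmetry that appears in [15].

**Theorem 1.** *Let $M\in\mathcal M(m,v)$, $f\in\Sigma(s,L)$ and $h\le h_0$. For every $p\in M$,*
$$|E\hat f_h(p)-f(p)|\le C\big\{h^{\min(s,4)}+h^2|\delta(p,h)|\big\},\qquad \mathrm{Var}\,\hat f_h(p)\le\frac C{nh^m}.$$

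**Remark 1.** The normalizing integral depends on $p$ in general, contrary to Lemma 2 of [16]. For a positive kernel, the expansion in Lemma 3 of that paper produces a term proportional to $S(p)h^2$, where $S$ is the scalar curvature. This is why Definition 1 allows any function $a$. □

**Remark 2.** The exponent $s_q$ has a heuristic explanation. The bias expansion in [16] contains the term $h^4S\Delta f$. A lower Ricci bound allows $S$ to be of order $h^{-2}$ on a set of volume $h^2$. The $L_q$ norm of this term is then $h^{2+2/q}$. One might hope to cancel it with more vanishing moments, or with a kernel fitted to the manifold. Theorem 3 rules out both. □

## 3. The rate of $L_q$-convergence

We begin with the upper bound.

**Theorem 2.** *Let $m\ge2$, $1\le q\le\infty$ and $0<s'\le s$. Suppose that $s'<s_q$ or $s'\le2$. With $h=h_0n^{-1/(2s'+m)}$, the estimator (3) satisfies*
$$\sup_{M\in\mathcal M(m,v)}R_q(\hat f_h,M)\le C\varphi_n(s').$$

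The next theorem shows that no radial estimator goes beyond $s_q$, however smooth the density is.

**Theorem 3.** *For each $m\ge3$ there are $v_0>0$ and a manifold $M_*\in\mathcal M(m,v_0)$, diffeomorphic to $\mathbb R^m$ and of sectional curvature at least $-1$, with the following property. For $s>0$, $L\ge L_0(m,s)$ and $1\le q\le\infty$, there is $c>0$ such that, for all $n$, every radial estimator satisfies*
$$R_q(\hat f,M_*)\ge c\,\varphi_n(s_q).$$
*The same bound holds with $M_*$ replaced by a closed manifold $M_n\in\mathcal M(m,v_0)$ of nonnegative sectional curvature, whose diameter is bounded independently of $n$.*

In particular, the worst-case mean integrated squared error on $M_*$ is at least $cn^{-6/(m+6)}$.

**Remark 3.** For large $n$, the condition that $T$ vanish beyond distance one may be replaced by $|k(p,x)|\le n^{-1/2}$ for $d(p,x)>1$. Truncation then changes the estimate by at most $n^{-1/2}=o(\varphi_n(s_q))$. □

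**Remark 4.** Theorem 3 concerns uniformity, either over the location in one noncompact manifold or over a family of closed manifolds. It gives no asymptotic obstruction on a fixed compact subset of a smooth manifold. It also does not treat surfaces, or bandwidths that depend on the data or on $p$. □

The loss comes from the form (1). It disappears when the kernel is fitted to each tangent space, by the polynomial correction familiar from boundary problems [14,4].

**Theorem 4.** *For $m\ge2$, $s>0$ and $M\in\mathcal M(m,v)$, there are kernels $K_{p,h}$ on $T_pM$ such that the estimator*
$$\tilde f(p)=\frac1{nh^m}\sum_{i=1}^nK_{p,h}\big(h^{-1}\exp_p^{-1}X_i\big),\qquad h=n^{-1/(2s+m)},$$
*satisfies $R_q(\tilde f,M)\le C\varphi_n(s)$ for $1\le q\le\infty$.*

On $M_*$ the upper and lower bounds agree up to constants.

**Corollary 1.** *For $m\ge3$, $s>0$, $L\ge L_0(m,s)$ and $1\le q\le\infty$,*
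$$\inf_{\hat f\ \mathrm{radial}}R_q(\hat f,M_*)\asymp\varphi_n\big(\min(s,s_q)\big),\qquad \inf_{\hat f}R_q(\hat f,M_*)\asymp\varphi_n(s).$$

For $s>3$, the relative efficiency of the best radial estimator on $M_*$ is therefore
$$\frac{\inf_{\hat f}R_2^2(\hat f,M_*)}{\inf_{\hat f\ \mathrm{radial}}R_2^2(\hat f,M_*)}\asymp n^{-2m(s-3)/\{(2s+m)(m+6)\}}\longrightarrow0 .$$
In this sense both estimators compared in [16] have asymptotic efficiency zero.

**Remark 5.** For $m\ge3$, $v\le v_0$ and $L\ge L_0$, these results also determine the exponent of the worst-case radial risk over all of $\mathcal M(m,v)$. If $s\ge s_q$ and $q<\infty$, our two bounds for that class differ by an arbitrarily small power of $n$. This loss comes only from the $\varepsilon$ in Lemma 2, which we do not remove. □

## Appendix A. Comparison geometry

Let $V_{-1}(r)$ be the volume of an $r$-ball in hyperbolic $m$-space. For a map $u=(u_1,\dots,u_m)$, let $G=(\langle\nabla u_i,\nabla u_j\rangle)_{i,j}$. Matrices carry the Hilbert–Schmidt inner product. We use three known results.

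**(A1)** (Buser [6].) If $\mathrm{Ric}\ge-(m-1)$ and $B$ is a ball of radius $r\le2$, then $\int_B|F-F_B|^2\le C(m)r^2\int_B|\nabla F|^2$, where $F_B$ is the mean of $F$ on $B$.

**(A2)** (Cheeger and Colding [7,8,12].) For every $\tau>0$ there is $\eta=\eta(m,\tau)\in(0,1/10)$ with the following property. If $\mathrm{Ric}\ge-(m-1)$, $r\le\eta^2$ and $V(x,r/\eta)\ge(1-\eta)V_{-1}(r/\eta)$, then there is a harmonic map $u:B(x,2r)\to\mathbb R^m$ with
$$|\nabla u_i|\le2,\qquad\int_{B(x,2r)}\big(|G-I|^2+r^2|\nabla^2u|^2\big)\le\tau r^m.$$

**(A3)** For $M\in\mathcal M(m,v)$, $\eta>0$ and $r\le1$, the $r$-neighborhood of $\{y:V(y,r)<(1-\eta)V_{-1}(r)\}$ meets each unit ball in volume at most $C(m,v,\eta)r^2$.

Statement (A3) follows from the case $k=m-2$ of Cheeger, Jiang and Naber [9, Theorem 1.7]. For each $\eta'>0$, that theorem gives the bound $C(m,v,\eta')r^2$ for the $r$-neighborhood of the following set: the points $y$ at which no ball $B(y,t)$, $r\le t<1$, is $\eta't$-close in the Gromov–Hausdorff sense to a ball about a vertex of a cone splitting off $\mathbb R^{m-1}$. Apply it after enlarging the metric by a factor depending on $m,v,\eta$. Half-spaces do not occur as noncollapsed limits [8]. So for small $\eta'$, a ball close to such a cone has almost Euclidean volume by [12]. The Bishop–Gromov inequality passes this to smaller concentric balls.

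Put $\kappa=1/(2m+6)$ and
$$\mathcal E_h(x)=(1-\kappa)\delta(x,h)-(m+2)\int_0^1\delta(x,th)\,t^{m+1}dt .$$
This quantity is bounded by $C(m)$ for $h\le1$. It is unchanged when distances and $h$ are multiplied by the same factor.

**Lemma 3.** *Suppose $\mathrm{Ric}\ge-(m-1)$. Let $u:B(x_0,2)\to\mathbb R^m$ be harmonic with $|\nabla u_i|\le2$, and let*
$$Z=\{x\in\bar B(x_0,1):|G(x)-I|\ge1/2\}.$$
*Let $\psi:M\to[0,1]$ be Lipschitz and vanish outside $B(x_0,1)$. For $h\le1/2$, with $C=C(m)$,*
$$\int\psi\,\mathcal E_h\le Ch^2\int_{B(x_0,2)}\big(1+|\nabla\psi|^2+|\nabla^2u|^2\big)+C\,\mathrm{Vol}(Z\cap\{\psi>0\}).$$

**Proof.** Fix a bounded Lipschitz map of the space of symmetric matrices into itself that equals inversion on $\{|G-I|\le1/2\}$. Let $P(x)$ be its value at $G(x)$. For $x\in B(x_0,1)$ and $w\in T_xM$ with $|w|<h$, write
$$\gamma(t)=\exp_xtw,\quad G_t=G(\gamma(t)),\quad y_t=h^{-1}du(\gamma'(t)),\quad\bar y=\int_0^1y_t\,dt,\quad\omega=1-\frac{|w|^2}{h^2}.$$
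With $P=P(x)$, set
$$F=\omega\langle P,G_1\rangle-2\langle P\bar y,y_1\rangle,\qquad F^0=\omega\langle P,G_0\rangle-2\langle Py_0,y_0\rangle,\qquad D=F-F^0.$$
Apply the divergence theorem to the compactly supported Lipschitz vector field
$$\big(1-d(x,\cdot)^2/h^2\big)_+\sum_{i,j}P_{ij}\,(u_i-u_i(x))\nabla u_j .$$
Since $u$ is harmonic, this gives $\mathrm{Av}(\Theta_xF)=0$. Also $\mathrm{Av}\,F^0=0$, because $\mathrm{Av}\,\omega=2/(m+2)$ and $\mathrm{Av}(w\otimes w)=h^2I/(m+2)$.

If $x\notin Z$, then $\langle Py_0,y_0\rangle=|w|^2/h^2$, so $F^0=(m+2)\omega-2$. Using $\omega=\int_0^12t\,1\{|w|<th\}\,dt$, we obtain
$$2\mathcal E_h(x)+2\kappa\delta(x,h)=\mathrm{Av}\{(\Theta_x-1)F^0\}=-\mathrm{Av}\,D+\mathrm{Av}\{(1-\Theta_x)D\}.$$
By Young's inequality and (2), the last term is at most $2\kappa\delta(x,h)+Ch^2+C\,\mathrm{Av}\,D^2$. On $Z$ we use only that $\mathcal E_h$ and $D$ are bounded. Therefore
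$$2\mathcal E_h\le-\mathrm{Av}\,D+C\,\mathrm{Av}\,D^2+Ch^2+C1_Z.\tag{4}$$

Let $d\nu=dV(x)\,dw/(b_mh^m)$ on $\{|w|<h\}\subset TM$. By Liouville's theorem, $\nu$ is invariant under the geodesic flow, so the map $w\mapsto\gamma(t)$ sends $\nu$ to $dV$. Both $|G_t-G_0|$ and $|y_t-y_0|$ are at most $Ch\int_0^1|\nabla^2u|(\gamma(t'))\,dt'$. It follows that
$$\int\psi D^2\,d\nu\le Ch^2\int_{B(x_0,2)}|\nabla^2u|^2 .$$

It remains to bound $\int\psi D\,d\nu$. Put $A=\psi P$, $A_t=A(\gamma(t))$ and $Y_t=y_t\otimes y_t$. Polarization gives
$$\psi D=\omega\langle A_0,G_1-G_0\rangle-\int_0^1\Big\{\langle A_0,Y_t-Y_0\rangle+\langle A_0,Y_1-Y_0\rangle-\langle A_0(y_1-y_t),y_1-y_t\rangle\Big\}dt.$$
The last term is bounded in the same way as $D^2$. The involution $w\mapsto-\gamma'(t)$ preserves $\nu$ and $\omega$, and exchanges $(A_0,G_0,Y_0)$ with $(A_t,G_t,Y_t)$. Hence
$$\int\langle A_0,Y_t-Y_0\rangle\,d\nu=-\frac12\int\langle A_t-A_0,Y_t-Y_0\rangle\,d\nu,$$
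and likewise for the term containing $G_1-G_0$. Only segments inside $B(x_0,2)$ contribute. By the Cauchy–Schwarz inequality and the invariance of $\nu$, each of these integrals has absolute value at most $Ch^2\int_{B(x_0,2)}(|\nabla A|^2+|\nabla^2u|^2)$. Finally $|\nabla A|\le C(|\nabla\psi|+|\nabla^2u|)$. Integrating (4) against $\psi$ completes the proof. □

**Proof of Lemma 2.** The number $\tau=\tau(m,\varepsilon)$ is chosen in Step 2, and $\eta$ is then given by (A2). Call $B(x,r)$ *regular* if $r\le\eta^2$ and
$$V(y,r/\eta)\ge(1-\eta)V_{-1}(r/\eta)\quad\text{for all }y\in B(x,2r).$$
By Bishop–Gromov, $B(x',r')$ is then regular whenever $d(x,x')+2r'\le2r$. Call $\psi:M\to[0,1]$ *adapted* to $B(x,r)$ if it vanishes outside this ball and is $(1/r)$-Lipschitz.

*Step 1: a partition.* Let $\psi$ be adapted to a unit ball, and let balls $B(x_i,r_i)$ with $1\ge r_1\ge\dots\ge r_N$ be given. Put
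$$\chi_i=\min\{1,(2-2d(x_i,\cdot)/r_i)_+\},\qquad\mu_i=\max_{j\le i}\chi_j,\qquad\mu_0=0.$$
Then $\psi=\psi_0+\sum_{i\ge1}\psi_i$, where $\psi_0=\psi(1-\mu_N)$ and $\psi_i=\psi(\mu_i-\mu_{i-1})$. Since $\mu_i$ is $(2/r_i)$-Lipschitz, $\psi_i/5$ is adapted to $B(x_i,r_i)$. The function $\psi_0$ vanishes on every $B(x_i,r_i/2)$, and
$$\int|\nabla\psi_0|^2\le C\Big(1+\sum_ir_i^{m-2}\Big).$$

*Step 2: regular balls.* We claim that for some $K=K(m,\varepsilon)$,
$$\int\psi\,\mathcal E_h\le Kr^{m-2+\varepsilon}h^{2-\varepsilon}\tag{5}$$
whenever $h\le1$ and $\psi$ is adapted to a regular ball $B(x_0,r)$. We prove this for $h/r>2^{-j}$ by induction on $j$. The case $j=1$ follows from the boundedness of $\mathcal E_h$.

For the inductive step, rescale so that $r=1$ and assume $h\le1/2$. The Ricci bound is preserved. Take $u$ from (A2) and $Z$ from Lemma 3. If $\tau$ is small, every $y\in Z$ has a radius $t\le1/20$ with
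$$\int_{B(y,t)}|\nabla^2u|^2>\sqrt\tau\,t^{m-2+\varepsilon}.\tag{6}$$
Otherwise, by (A1) and $|\nabla G|\le C|\nabla^2u|$, the successive means of $G$ on the balls $B(y,2^{-l}/20)$, $l\ge0$, would differ by at most $C\tau^{1/4}2^{-l\varepsilon/2}$. The first mean is within $C\sqrt\tau$ of $I$. Summing would give $|G(y)-I|\le C(m,\varepsilon)\tau^{1/4}<1/2$, a contradiction.

By compactness and Vitali's lemma, there are finitely many disjoint balls $B(x_i,t_i)$ satisfying (6) whose triples cover $Z$. Put $r_i=6t_i\le3/10$. The balls $B(x_i,r_i)$ are regular, and for small $\tau$
$$\sum_ir_i^{m-2+\varepsilon}\le C\sqrt\tau\le\frac1{10}.$$
Apply Step 1 to the balls with $r_i\ge h$. The remaining balls cover $Z\cap\{\psi_0>0\}$, so Lemma 3 gives
$$\int\psi_0\,\mathcal E_h\le Ch^2\Big(1+\sum_{r_i\ge h}r_i^{m-2}\Big)+C\sum_{r_i<h}r_i^m\le C_1h^{2-\varepsilon}.$$
By the induction hypothesis, the other pieces contribute at most $5Kh^{2-\varepsilon}/10$. This proves (5) if $K\ge2C_1$.

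*Step 3: a unit ball.* Let $\ell(x)=\frac12\sup\{r:B(x,r)\text{ is regular}\}$. This function is positive, because $M$ is smooth, and it is $\frac14$-Lipschitz. If $\ell(x)<r\le\eta^2/2$, then $B(x,2r)$ is not regular. Applying (A3) at scale $2r/\eta$ gives $\mathrm{Vol}(\{\ell<r\}\cap B(o,2))\le Cr^2$. Therefore $\int_{B(o,2)}\ell^{\varepsilon-2}\le C$.

Cover $\bar B(o,1)$ by finitely many balls $B(x_i,r_i/2)$ centered in it, with $r_i=\ell(x_i)$ and with the balls $B(x_i,r_i/6)$ disjoint. Then
$$\sum_ir_i^{m-2+\varepsilon}\le C\int_{B(o,2)}\ell^{\varepsilon-2}\le C.$$
Take $\psi=(1-d(o,\cdot))_+$ in Step 1, so that $\psi_0=0$. By (5), $\int\psi\,\mathcal E_h\le Ch^{2-\varepsilon}$ for all $h\le1$.

Let $Q=\sup_{h\le1}h^{\varepsilon-2}\int\psi\,\delta(\cdot,h)$. On a smooth manifold $\delta=O(h^2)$ locally uniformly, so $0\le Q<\infty$. The definition of $\mathcal E_h$ now gives
$$(1-\kappa)Q\le C+\frac{m+2}{m+4-\varepsilon}\,Q\le C+(1-2\kappa)Q.$$
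Thus $Q\le C/\kappa$. Since $|\delta|\le\delta+Ch^2$ by (2), the required bound holds on $B(o,1/2)$. A bounded number of such balls covers a unit ball. □

## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** The variance bound follows from Lemma 1, $f\le L$ and $V(p,h)\le Ch^m$. For the bias we may assume $s\le4$. The case $s\le1$ is immediate from Lemma 1.

Let $s>1$. Put $H(t)=\int_t^\infty uT_4(u)\,du$ and $\phi=H(d(p,\cdot)/h)$. This is a Lipschitz function vanishing outside $B(p,h)$. For $|w|<1$, let $F_w(t)=f(\exp_pthw)$. If $hw$ lies before the tangent cut locus, then
$$T_4(|w|)F_w'(1)=-h^2\langle\nabla\phi,\nabla f\rangle(\exp_phw).\tag{7}$$

Suppose first that $1<s\le2$. Then $F_w(1)-F_w(0)=F_w'(1)+O(h^s)$. By (7), it suffices to show that $|\int\langle\nabla\phi,\nabla f\rangle|\le Ch^{m+s-2}$. Work on the unit tangent bundle, with Liouville measure normalized to give each fiber mass one. Let $X$ generate the geodesic flow, let $y(\xi)=df(\xi)$, and let $y_h$ be the average of $y$ along the flow over times in $[0,h]$. The Hölder condition gives $|y-y_h|\le Lh^{s-1}$ and $|Xy_h|\le Lh^{s-2}$. By invariance of the measure,
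$$\frac1m\int_M\langle\nabla\phi,\nabla f\rangle=\int y\,X\phi=\int(y-y_h)X\phi-\int\phi\,Xy_h=O(h^{m+s-2}).$$

Now let $2<s\le4$. Use the identity $F_w(1)-F_w(0)=F_w'(1)-\int_0^1tF_w''(t)\,dt$, and integrate (7) by parts on $M$. This gives
$$C_h(p)\{E\hat f_h(p)-f(p)\}=\int_{|w|<1}J(w)\,\Theta_p(hw)\,dw,$$
where
$$J(w)=h^2H(|w|)\,\Delta f(\exp_phw)-T_4(|w|)\int_0^1tF_w''(t)\,dt.$$
Since $|J|\le Ch^2$, replacing $\Theta_p$ by one costs at most $Ch^2(|\delta(p,h)|+h^2)$, by (2).

Expand $\Delta f$ and $F_w''$ along the geodesic. Up to $O(h^s)$ and terms odd in $w$,
$$J(w)=h^2H(|w|)\Delta f(p)-\tfrac12h^2T_4(|w|)\nabla^2f(p)(w,w).$$
Both terms have Lebesgue integral zero, because the second moments of $T_4$ vanish and $\int H(|w|)\,dw=m^{-1}\int|w|^2T_4(|w|)\,dw$. Lemma 1 completes the proof. □

**Proof of Theorem 2.** Since $\delta$ is bounded, Lemma 2 gives $\|\delta(\cdot,h)\|_{L_q(B(o,1))}\le Ch^{(2-\varepsilon)/q}$. By Theorem 1,
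$$R_q(\hat f_h,M)\le C\big\{h^{\min(s,4)}+h^{2+(2-\varepsilon)/q}+(nh^m)^{-1/2}\big\}.\tag{8}$$
Choose $\varepsilon$ so that $s'\le2+(2-\varepsilon)/q$ and substitute the stated bandwidth. □

The lower bound uses a cone of angle $\pi$. Near its vertex, the cut locus truncates a radial kernel in the same way as a flat boundary does in [14,3]. The next lemma says that such a truncation must create a second moment, unless the kernel has a large $L_2$ norm.

**Lemma 4.** *Let $T\in L_2(\mathbb R^m)$ be radial, vanish outside the unit ball and have integral one. Put*
$$\Psi_j(\rho)=\int_{w_m>-\rho}w_1^j\,T(w)\,dw\quad(j=0,2),\qquad\Lambda=\sup_{\rho\ge0}|\Psi_0(\rho)|\ge1 .$$
*Then $|\Psi_2'|\le3\Lambda$ on $[0,\infty)$. Moreover, for $0<r\le1$ and $1\le q\le\infty$,*
$$\Lambda\le C(m)\Big\{r^{m/2}\|T\|_2+r^{-s_q}\|\Psi_2\|_{L_q([r,3],\,\rho\,d\rho)}\Big\}.\tag{9}$$

**Proof.** By symmetry, $\Psi_0(0)=1/2$. Also $\Psi_0=1$ and $\Psi_2'=0$ on $[1,\infty)$. Since $T$ is radial, $w_1\partial_mT=w_m\partial_1T$ in the sense of distributions. Multiplying by $w_1$ and integrating out $w_1,\dots,w_{m-1}$ gives
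$$\Psi_2''(\rho)=-\rho\,\Psi_0'(\rho).\tag{10}$$
Hence $\Psi_2'(\rho)=1-\rho\Psi_0(\rho)-\int_\rho^1\Psi_0$ on $[0,1]$, which proves the first assertion.

Choose $\zeta\in C_c^\infty(1,2)$ with integral one and with vanishing moments of orders $1,\dots,m$. Put
$$\Phi(\rho,r)=\int\Psi_0(\rho+ru)\zeta(u)\,du.$$
The function $\Phi(\cdot,r)-\Psi_0$ is continuous and compactly supported on $\mathbb R$. Its Fourier transform at $\xi$ is $\hat T(\xi e_m)\{\hat\zeta(-r\xi)-1\}/(i\xi)$, and $|\hat\zeta(\xi)-1|\le C\min(1,|\xi|^{m+1})$. By the Cauchy–Schwarz inequality, and Plancherel's formula in polar coordinates,
$$|\Phi(\rho,r)-\Psi_0(\rho)|\le C\Big(\int|\hat T(\xi e_m)|^2|\xi|^{m-1}d\xi\Big)^{1/2}\Big(\int\frac{\min(1,|r\xi|^{2m+2})}{|\xi|^{m+1}}d\xi\Big)^{1/2}\le Cr^{m/2}\|T\|_2.\tag{11}$$

Now let $0\le\rho\le1$ and $r\le t\le1$. By (10) and two integrations by parts,
$$\partial_t\Phi(\rho,t)=-\frac1{t^2}\int\Psi_2(\rho+tu)\,\frac{\partial^2}{\partial u^2}\Big\{\frac{u\zeta(u)}{\rho+tu}\Big\}du.$$
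The second derivative is $O(1/t)$, and $t\le\rho+tu\le3$ on the support of $\zeta$. Hölder's inequality gives
$$|\partial_t\Phi(\rho,t)|\le Ct^{-3-2/q}\|\Psi_2\|_{L_q([r,3],\,\rho\,d\rho)}.$$
Integrate over $t\in[r,1]$, and use $\Phi(\rho,1)=1$ and (11). This bounds $\sup_{[0,1]}|\Psi_0-1|$ by the right side of (9). That supremum is at least $\max(1/2,\Lambda-1)\ge\Lambda/3$. □

**Proof of Theorem 3.**

*Step 1: the manifolds.* Smooth the corner of $\min(t-\frac14,\frac t2)$ to obtain a concave function $\sigma_1$ on $[\frac14,\infty)$ that equals $t-\frac14$ near $\frac14$ and $t/2$ for $t\ge1$. For $0<\lambda\le1/100$, put $\sigma(t)=\lambda\sigma_1(t/\lambda)$. Let $D_\lambda$ be the disc with metric
$$dt^2+\sigma(t)^2d\vartheta^2,\qquad\lambda/4\le t\le10,\quad\vartheta\in\mathbb R/2\pi\mathbb Z.$$
It is smooth and has curvature $-\sigma''/\sigma\ge0$. The part $t\ge\lambda$ is isometric to $\{y\in\mathbb R^2:\lambda\le|y|\le10\}/\{\pm1\}$, with $t=|y|$.

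Extend $\sigma$ smoothly, independently of $\lambda$, by raising $\sigma'$ from $1/2$ to $1$ inside $(10,11)$ with $0\le\sigma''\le1$. The curvature there is at least $-1/5$, and the enlarged disc has a Euclidean collar. For each $j\ge1$, glue such a disc with $\lambda=1/(100j)$ into the plane, in place of the disc of radius $\sigma(11)\le6$ centered at $(100j,0)$. The resulting surface $N_*$ is smooth and bi-Lipschitz to the plane, because $1/2\le\sigma(t)/(t-\lambda/4)\le1$. It is therefore complete and its unit balls have area bounded below. Put $M_*=\mathbb R^{m-2}\times N_*$.

For the closed example, take $\lambda=1/(100n)$ and instead continue $\sigma$ concavely and symmetrically about $t=11$. This gives a sphere $N_n$ of nonnegative curvature. Put $M_n=(\mathbb R/100\mathbb Z)^{m-2}\times N_n$. These manifolds have bounded diameter and volume bounded below, so they lie in $\mathcal M(m,v_0)$ for a suitable $v_0$.

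Fix $n$ and let $\lambda=1/(100n)$. Both $M_*$ and $M_n$ contain $\{z\in\mathbb R^{m-2}:|z|\le10\}\times D_\lambda$, and the rest of the proof takes place there. Let
$$\Omega=\{|z|\le1,\ 4\lambda\le t\le3\}.$$

*Step 2: normal coordinates.* Take two points of $D_\lambda$ with $4\lambda\le t\le4$, and choose lifts $y,y'$ with $\langle y,y'\rangle\ge0$. The segment joining the lifts avoids $\{|y|\le\lambda\}$ and has length at most $(|y|^2+|y'|^2)^{1/2}$. A path meeting $\{t\le\lambda\}$ has length at least $|y|+|y'|-2\lambda$. This is larger, since
$$|y|+|y'|-(|y|^2+|y'|^2)^{1/2}\ge(2-\sqrt2)\,4\lambda>2\lambda .$$
A path leaving $D_\lambda$ is also longer. So the segment is minimizing and lies in the flat part.

Let $p\in\Omega$ and $\rho=t(p)$. Choose normal coordinates $w$ at $p$, with $w_1$ in the direction of $z_1$ and $w_m$ in the direction of $\partial_t$. Up to a null set, they identify $B(p,1)\cap\{t\ge4\lambda\}$ with
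$$\big\{|w|<1,\ w_m>-\rho,\ w_{m-1}^2+(w_m+\rho)^2\ge16\lambda^2\big\}.\tag{12}$$
On this set $\theta_p=1$, so $k(p,x)=a(p)T(|w|)$ whatever the value of $\alpha$. The last inequality in (12) removes Lebesgue measure at most $C\lambda^2$. The set $B(p,1)\cap\{t<4\lambda\}$ also has volume at most $C\lambda^2$.

*Step 3: three densities.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,5]$ and to zero on $[9,\infty)$. Put
$$f_0=c_0\chi(|z|)\chi(t),\qquad f_1=f_0\Big(1+\frac{z_1}{100}\Big),\qquad f_2=f_0\Big(1+\frac{z_1^2-c_1}{100}\Big),$$
where $c_0\asymp1$ makes $f_0$ a density and $c_1=\int z_1^2f_0$. All three are densities. Where $t\le5$ they depend only on the Euclidean factor, and on the rest of their support the metric is flat. Their covariant derivatives of each order are therefore bounded independently of $\lambda$. So they belong to $\Sigma(s,L)$ for $L\ge L_0(m,s)$.

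Let $R$ be the risk $R_q$ of the estimator (1). We may assume that $R$ is below a small constant, since otherwise there is nothing to prove. Put
$$e(p)=\max_{j=0,1,2}\big(E_{f_j}|\hat f(p)-f_j(p)|^2\big)^{1/2}.$$
A bounded number of unit balls covers $\Omega$, so $\|e\|_{L_q(\Omega)}\le CR$.

Let $p\in\Omega$ with $e(p)<\infty$. On $B(p,1)$ we have $f_0=c_0$, and this ball has $f_0$-probability at most $1/2$. By the Cauchy–Schwarz inequality, $\mathrm{Var}_{f_0}k(p,X_1)\ge\frac12c_0\|k(p,\cdot)\|_2^2$. Hence
$$\|k(p,\cdot)\|_2\le C\sqrt n\,e(p).\tag{13}$$
On $B(p,1)$, the functions $1$ and $(z_1-z_1(p))^2$ are linear combinations of $f_0,f_1,f_2$ with bounded coefficients. The bias is linear in the density, so
$$\Big|\int k(p,\cdot)\,dV-1\Big|+\Big|\int k(p,\cdot)\,(z_1-z_1(p))^2dV\Big|\le Ce(p).\tag{14}$$

*Step 4: eliminating the normalization.* Regard $T$ as a radial function on $\mathbb R^m$. There is $p_0\in\Omega$ with $t(p_0)\ge2$ and $e(p_0)\le CR$. The ball $B(p_0,1)$ is Euclidean, so (14) gives $|a(p_0)\int T-1|\le1/2$. After moving a constant from $T$ to $a$, we may assume $\int T=1$. Then $a(p_0)\ge1/2$, and (13) and (14) give
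$$\|T\|_2\le C\sqrt n\,R,\qquad|\Psi_2(1)|\le CR,\tag{15}$$
in the notation of Lemma 4. The first assertion of that lemma now shows that $|\Psi_2|\le C\Lambda$ on $[0,3]$.

For $p\in\Omega$, let $I_j(p)$ be the integral of $w_1^jT(w)$ over the set (12). By the Cauchy–Schwarz inequality, (15) and $\lambda\sqrt n\le1$,
$$|I_j(p)-\Psi_j(\rho)|\le C\lambda\|T\|_2\le CR\qquad(j=0,2).$$
In particular $|I_j(p)|\le C\Lambda$. By (13), the set $\{t<4\lambda\}$ contributes at most $C\lambda\sqrt n\,e(p)\le Ce(p)$ to the integrals in (14). Thus
$$|a(p)I_0(p)-1|+|a(p)I_2(p)|\le Ce(p).$$
The identity $I_2=I_2(1-aI_0)+I_0\,(aI_2)$ then gives
$$|\Psi_2(t(p))|\le C\Lambda\{e(p)+R\}.$$
The volume element on $\Omega$ is $\frac12t\,dt\,d\vartheta\,dz$. Taking $L_q$ norms, we obtain
$$\|\Psi_2\|_{L_q([4\lambda,3],\,\rho\,d\rho)}\le C\Lambda R.\tag{16}$$

Finally, apply (9) with $r=n^{-1/(2s_q+m)}\in[4\lambda,1]$. Insert (15) and (16), and divide by $\Lambda\in[1,\infty)$. The result is
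$$1\le CR\big(\sqrt n\,r^{m/2}+r^{-s_q}\big)=\frac{2CR}{\varphi_n(s_q)}.\qquad\square$$

**Proof of Theorem 4.** On the polynomials of degree at most $\beta$ on $T_pM$, consider the bilinear form
$$(P,Q)\mapsto\int_{|w|<1}P(w)Q(w)\,\Theta_p(hw)\,dw.$$
The weight takes values in $[0,C]$ and has integral at least $c$. Such weights form a weak-\* compact subset of $L_\infty$ of the unit ball. Each gives a positive definite form, because a nonzero polynomial vanishes only on a null set. The forms are therefore uniformly positive definite.

Let $K_{p,h}$ be the polynomial representing evaluation at zero, set equal to zero outside the unit ball. Then $|K_{p,h}|\le C$, and $\int K_{p,h}(w)P(w)\Theta_p(hw)\,dw=P(0)$ for every $P$ of degree at most $\beta$. Taylor's formula along geodesics gives
$$f(\exp_phw)=\sum_{j\le\beta}\frac{h^j}{j!}\nabla^jf(p)(w,\dots,w)+O(h^s).$$
So the bias is $O(h^s)$ and the variance is $O(1/(nh^m))$, uniformly in $p$. □

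**Proof of Corollary 1.** The manifold $M_*$ contains arbitrarily large Euclidean balls. Take a density supported in one of them and constant on a unit ball. Perturb it by mean-zero bumps of height $\pm ch^s$ on about $h^{-m}$ disjoint cubes in that unit ball, with $nh^{2s+m}\asymp1$. Assouad's lemma [18, Chapter 2] gives the classical lower bound $c\varphi_n(s)$ for the expected $L_1$ loss, and hence for every $R_q$. Together with Theorem 4, this proves the second assertion. Together with Theorem 3, it proves the lower bound in the first.

For the remaining upper bound, we check that Lemma 2 holds on $M_*$ with $\varepsilon=0$. The smoothed vertices are dilates of a single smooth surface with bounded geometry. So on the part $t\le5$ of $\mathbb R^{m-2}\times D_\lambda$, for $h\le1$,
$$|\delta(p,h)|\le C\min(1,h^2/\lambda^2)\,1\{t(p)<h+\lambda\}.$$
The integral of this bound over a unit ball is at most $Ch^2$, and a unit ball meets at most one such part. Outside these parts the geometry of unit balls is uniformly bounded, so $|\delta|\le Ch^2$. Hence (8) holds on $M_*$ with $\varepsilon=0$. Taking $h=h_0n^{-1/(2\min(s,s_q)+m)}$ completes the proof. □
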